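\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\EIG}{\mathrm{EIG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Vhard}{V^{\mathrm{hard}}_B}
\newcommand{\Vexp}{V^{\mathrm{exp}}_B}

\begin{document}

\title{A Tight Logarithmic Guarantee for Cost-Penalized\\
       Active Feature Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}
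\maketitle

% ============================================================
\begin{abstract}
In Active Feature Acquisition (AFA), a policy buys features one at a
time, within a budget $B$, to learn a label with $n$ possible values.
\citet{bingham2026} bounds the shortfall of the greedy \emph{EIG-Cost}
policy in terms of a gap $\Delta_\lambda$ whose evaluation requires the
optimal adaptive policy. We remove that gap from the bound. For every
finite joint distribution we prove a certificate that involves only the
value of the policy and the one-step scores left when it stops. The
scores refer to any variable given which the features are independent.
For na\"ive Bayes models and voluntary stopping, the certificate reads
$\Vhard\le V(\pi^\lambda)+(4\log(n/\delta)+5)\lambda B+\delta$.
For these models we also prove that EIG-Cost, with its hard cap and a
tuned penalty, is an $O(\log(n/\delta))$-approximation to the optimal
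adaptive policy up to an additive $\delta$, for arbitrary costs and
arbitrary noise. For a uniform label the ratio is $O(\log n)$ with no
additive loss, and we give a matching lower bound that holds for every
penalty. The previous guarantee for greedy information maximization
\citep{chen2015} requires unit costs and degrades without limit as the
tests become noisier. We obtain it with costs and with no noise
parameter. The same method shows that the worst-case adaptivity gap for
a uniform label is $\Theta(\log n)$.
\end{abstract}

\noindent\textbf{Keywords:} active feature acquisition, expected
information gain, Lagrangian relaxation, adaptivity gap, triangular
discrimination

% ============================================================
\section{Introduction}
\label{sec:intro}

A clinician with a fixed sum to spend on laboratory tests chooses each
test in light of the results already returned. Planning the whole
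sequence is rarely feasible, so practical systems look one test ahead.
The EIG-Cost policy $\pi^\lambda$ does this by buying the affordable
feature with the largest score
\[
  \EIG(j\mid h)-\lambda c_j .
\]
Here $\EIG(j\mid h)$ is the expected information gain about the label
$Y$ given the history $h$, and $c_j$ is the price of feature $j$.

Let $V(\pi)$ be the information gathered by a policy, $C(\pi)$ its
expected cost, and $\Vhard$ the best value under a hard budget $B$. The
main theorem of \citet{bingham2026} is
\begin{equation}
  \Vhard\;\le\;V(\pi^\lambda)+\lambda\bigl(B-C(\pi^\lambda)\bigr)
  +\Delta_\lambda ,
\label{eq:old}
\end{equation}
where $\Delta_\lambda$ is the amount by which $\pi^\lambda$ misses the
penalized optimum $L(\lambda)=\max_\sigma[V(\sigma)-\lambda C(\sigma)]$.
The right side equals $L(\lambda)+\lambda B$. As that paper notes, it
yields no number unless $L(\lambda)$ can be computed or bounded, and it
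yields no approximation ratio. This raises three questions. Can
one-step scores certify anything about the optimal adaptive policy? Does
EIG-Cost have an approximation ratio when costs differ? What is the best
such ratio?

\paragraph{Contributions.}
Let $Y$ take $n$ values, and put $\kappa_\delta=4\log(n/\delta)+5$ for
$0<\delta\le1/2$.
\begin{enumerate}
\item \textbf{A certificate without $\Delta_\lambda$}
  (Theorem~\ref{thm:cert}). For every distribution, every policy $\pi$
  and every $\lambda\ge0$,
  \[
    \Vhard\;\le\;V(\pi)+\kappa_\delta\bigl(\lambda B+R_\lambda(\pi)\bigr)
    +\delta .
  \]
  The term $R_\lambda(\pi)$ is the expected sum of the positive one-step
  scores remaining when $\pi$ stops, and is obtained by simulating $\pi$
  alone. The bound also covers the expected-cost optimum.
\item \textbf{An approximation ratio for EIG-Cost itself}
  (Theorem~\ref{thm:ratio}). In every na\"ive Bayes model there is a
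  penalty $\lambda$ for which the adaptive, budget-capped policy satisfies
  $V(\pi^\lambda)\ge(\Vhard-\delta)/(20\kappa_\delta)$, whatever the
  costs. For a uniform label, $V(\pi^\lambda)\ge\Vhard/(80\log n+180)$.
\item \textbf{A greedy guarantee independent of noise}
  (Theorem~\ref{thm:density}). In a na\"ive Bayes model with unit costs,
  $k'$ greedy steps gather at least
  $(1-e^{-k'/(\kappa_\delta k)})(V^{\mathrm{hard}}_k-\delta)$. This removes
  the separability parameter from the theorem of \citet{chen2015}. The
  result extends to arbitrary costs.
\item \textbf{Matching lower bounds} (Section~\ref{sec:instances}). The
  factor $\log n$ is necessary in all three results, even with unit costs
  and a uniform label.
\end{enumerate}
We also determine the order of the adaptivity gap
(Corollary~\ref{cor:gap}) and bound the penalized gap of density greedy
under heterogeneous costs (Proposition~\ref{prop:delta}).

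\paragraph{Scope of the guarantees.}
All variables have finite support, and the model is known. The scores in
the certificate measure information about a variable $Z$ given which the
features are independent. Such a $Z$ always exists, and na\"ive Bayes is
the case $Z=Y$. Outside that case the approximation ratios lose a factor
$\alpha$ (Definition~\ref{def:factor}). Some loss is unavoidable:
EIG-Cost can be arbitrarily bad for a binary label even when
$\calA\mapsto I(Y;X_{\calA})$ is modular (Example~\ref{ex:pointer}).

\paragraph{Paper organization.}
Earlier work is described in Section~\ref{sec:related}.
Sections~\ref{sec:formulation} and~\ref{sec:algorithm} set up the model
and the policies. Upper bounds are proved in Section~\ref{sec:theory}
and lower bounds in Section~\ref{sec:instances}.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} close the paper,
and Appendix~\ref{app:proofs} holds two deferred proofs.

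% ============================================================
\section{Related Work}
\label{sec:related}

\paragraph{Active Feature Acquisition.}
Selecting experiments by expected information gain goes back to
\citet{lindley1956}, and \citet{ma2019} apply it to AFA with a learned
generative model. Non-myopic policies can be trained instead
\citep{aronsson2026}. We follow the formulation of \citet{bingham2026}.
Besides \eqref{eq:old}, that paper states the equal-cost bound
$\Delta_\lambda\le e^{-\gamma}I(Y;X_{[d]})$, where $\gamma$ is the
submodularity ratio of $\calA\mapsto I(Y;X_{\calA})$, and leaves a
heterogeneous-cost analog open. Its argument compares fixed sets. We
show that the bound fails for the adaptive $\Delta_\lambda$ of
\eqref{eq:old} (Remark~\ref{rem:lower}), and that with unequal costs it
fails even against fixed sets (Example~\ref{ex:difference}).

\paragraph{Sequential information maximization.}
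The closest guarantee, and the strongest we know for this objective, is
due to \citet{chen2015}. For unit-cost tests that are independent given
$Y$, they show that $k'$ greedy steps gather at least
\begin{equation}
  \bigl(V^{\mathrm{hard}}_k-\delta\bigr)
  \left(1-\exp\left(-\frac{c\,S_{\min}\,k'}
  {k\max\{\log n,\log(1/\delta)\}}\right)\right),
\label{eq:chen}
\end{equation}
with $c$ an absolute constant. The separability $S_{\min}\in[0,1]$
measures how far apart the outcome distributions of the noisiest test
are, and can be arbitrarily small for fixed $n$. They also give examples
of small separability on which greedy does poorly. Our bound shows that
such examples need $\log(n/\delta)$ to be large. For tests that are
independent only given a latent variable, \citet{golovin2010} and
\citet{chen2017} design other greedy objectives. The guarantee of the
latter again depends on the noise level.

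\paragraph{Submodular optimization.}
Under na\"ive Bayes, $\calA\mapsto I(Y;X_{\calA})$ is monotone and
submodular \citep{krause2005}, but information gain need not be adaptive
submodular. The guarantees and data-dependent bounds of
\citet{golovin2011} therefore do not apply, although our certificate is
modeled on those bounds. Proposition~\ref{prop:rate} can be read as a
lower bound on the adaptive submodularity ratio of \citet{fujii2019}.
Constant adaptivity gaps are known for independent items
\citep{asadpour2016}, whereas our features are correlated through $Y$.
Objectives of the form value minus cost are treated by
\citet{harshaw2019}, \citet{jin2021} and \citet{tang2021}, under weak,
ordinary and adaptive submodularity respectively.

\paragraph{Divergences between transcripts.}
Lemma~\ref{lem:pair} is related to the Hellinger chain rule of
\citet{jayram2009}; see also \citet{foster2024}. Our version charges
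each hypothesis along the trajectory of the other, so that the costs
average out under the prior. Weighting pairs of hypotheses by products
of prior masses follows \citet{golovin2010}. Lemma~\ref{lem:trunc} is a
truncated, pairwise form of the classical comparison between relative
entropy and Hellinger distance for bounded likelihood ratios
\citep{yang1998}. We prove both lemmas in full.

% ============================================================
\section{Problem Formulation}
\label{sec:formulation}

Logarithms are natural, $u_+=\max\{u,0\}$, and $\log_+u=(\log u)_+$.

\begin{definition}[Instance and Policy]
An \emph{instance} consists of a label $Y$ with $n\ge2$ possible values,
finite-valued features $X_1,\dots,X_d$, costs $c_j>0$ and a budget
$B>0$. A panel of measurements counts as one feature. A \emph{policy}
$\pi$ is a decision tree. A node $h$ records the acquired set
$\calS(h)$ and the observed values, and an internal node names the next
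feature $\pi(h)\notin\calS(h)$. The root is written $\emptyset$, and the
random leaf reached is the \emph{transcript} $H^\pi$.
\end{definition}

Let $\nu_j(\pi)$ be the probability that $\pi$ acquires $j$, and put
\[
  V(\pi)=I(Y;H^\pi),\qquad C(\pi)=\sum_j\nu_j(\pi)c_j,\qquad
  J_\lambda(\pi)=V(\pi)-\lambda C(\pi).
\]
Let $L(\lambda)=\max_\pi J_\lambda(\pi)$. The class $\Pi_B$ contains the
policies that spend at most $B$ almost surely, and
$\Vhard=\max_{\pi\in\Pi_B}V(\pi)$. The optimum over randomized policies
of expected cost at most $B$ is $\Vexp$. A randomized policy is a
mixture of trees, and revealing which tree was drawn cannot reduce
information. Hence
\begin{equation}
  \Vhard\le\Vexp\le L(\mu)+\mu B\qquad(\mu\ge0).
\label{eq:weak}
\end{equation}
For $W=Y$, or any other variable $W$ of the model, the chain rule gives
\begin{equation}
  I(W;H^\pi)=\sum_{h\text{ internal}}\Pr(h)\,I(W;X_{\pi(h)}\mid h).
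\label{eq:chain}
\end{equation}

\begin{definition}[Factorizing Variable]
\label{def:factor}
A variable $Z$ with finite support $\calZ$ is \emph{factorizing} if $Y$
is a function of $Z$ and the features are independent given $Z$. For a
history $h$ of positive probability and $j\notin\calS(h)$, define
\[
  \EIG(j\mid h)=I(Y;X_j\mid h),\qquad \EIG_Z(j\mid h)=I(Z;X_j\mid h).
\]
Let $\alpha\in[0,1]$ be the largest number with
$\EIG(j\mid h)\ge\alpha\,\EIG_Z(j\mid h)$ for all such $h$ and $j$.
\end{definition}

In a \emph{na\"ive Bayes} model we take $Z=Y$, so that $\alpha=1$. In a
mixture of such models, $Z$ is the label together with the mixture
component. For an arbitrary distribution, $Z=(Y,X_1,\dots,X_d)$ is
factorizing.

Fix a factorizing $Z$ with prior $p$ and posterior $q_h$ at $h$. Let
$P_{z,j}$ be the law of $X_j$ given $Z=z$. Given $Z=z$, a node $h$ is
reached with probability $P_z(h)=\prod_{j\in\calS(h)}P_{z,j}(x_j)$. For
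a distribution $q$ on $\calZ$, let
\[
  I_q(j)=\sum_z q_z\,\KL\Bigl(P_{z,j}\,\Big\|\,\sum_{z'}q_{z'}P_{z',j}\Bigr)
\]
be the mutual information of channel $j$ with input law $q$. It is
concave in $q$, and $I_{q_h}(j)=\EIG_Z(j\mid h)$ for $j\notin\calS(h)$.

% ============================================================
\section{The Greedy Policies and Their Certificate}
\label{sec:algorithm}

Ties are broken by any fixed order of the features.

\begin{definition}[EIG-Cost, \citealp{bingham2026}]
At a node $h$, the policy $\pi^\lambda$ considers the unacquired
features that fit in the remaining budget. It acquires the one that
maximizes $\EIG(j\mid h)-\lambda c_j$, and stops if none has a positive
score. Its \emph{greedy gap} is
$\Delta_\lambda=L(\lambda)-J_\lambda(\pi^\lambda)$.
\end{definition}

\begin{definition}[Density Greedy]
Let $\rho(h)=\max_{j\notin\calS(h)}\EIG(j\mid h)/c_j$, with $\rho(h)=0$
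if no feature remains. For $\mu\ge0$ and $b\in[0,\infty]$, the policy
$\hat\pi^\mu_b$ acquires the maximizing feature. It stops when
$\rho(h)\le\mu$ or when that feature would take its spending above $b$.
\end{definition}

With equal costs, $\hat\pi^\lambda_B=\pi^\lambda$.

\begin{definition}[Residual Score]
For any policy $\pi$ and $\lambda\ge0$,
\[
  R_\lambda(\pi)=\E\sum_{j\notin\calS(H^\pi)}
  \bigl(\EIG_Z(j\mid H^\pi)-\lambda c_j\bigr)_+ .
\]
\end{definition}

Algorithm~\ref{alg:cert} estimates the certificate of
Theorem~\ref{thm:cert}. It averages independent variables in an interval
of length at most $(1+\kappa_\delta d)\log|\calZ|$. By Hoeffding's
inequality,
$K=O(\kappa_\delta^2d^2\log^2|\calZ|\,\varepsilon^{-2}\log(2/\eta))$
episodes give accuracy $\varepsilon$ with probability $1-\eta$. For
either greedy policy, an episode takes time polynomial in the size of
the tables $p$ and $P_{z,j}$.

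\begin{algorithm}[htb]
\caption{One-step certificate}
\label{alg:cert}
\begin{algorithmic}[1]
\REQUIRE model, policy $\pi$, budget $B$, penalty $\lambda$,
         tolerance $\delta$, number of episodes $K$
\FOR{$k=1,\dots,K$}
  \STATE Draw $(Z,X)$ from the model and run $\pi$ to a leaf $h$
  \STATE $u_k\gets H(Y)-H(Y\mid h)+\kappa_\delta
         \sum_{j\notin\calS(h)}(\EIG_Z(j\mid h)-\lambda c_j)_+$
\ENDFOR
\RETURN $\frac1K\sum_k u_k+\kappa_\delta\lambda B+\delta$
\end{algorithmic}
\end{algorithm}

% ============================================================
\section{Theoretical Analysis}
\label{sec:theory}

The information gain of a feature can grow sharply as the posterior
moves, so scores at one node do not bound the gains further down the
tree. We therefore measure progress by a different quantity, whose
increment at \emph{every} node is bounded by a score at the root
(Section~\ref{sec:pair}). Converting this quantity back to information
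costs one logarithm (Section~\ref{sec:trunc}). The certificate follows
by conditioning (Section~\ref{sec:cert}). The approximation ratio needs
a further step, a change of prior, to handle the hard cap
(Section~\ref{sec:ratio}).

Throughout, $p_{\min}$ is the smallest positive value of $\Pr(Y=y)$, and
\[
  \kappa_\delta=4\log(n/\delta)+5\quad(0<\delta\le\tfrac12),\qquad
  \kappa_0=4\log(1/p_{\min})+9 .
\]

\subsection{Pairwise Separation}
\label{sec:pair}

For $a,b\ge0$ let $\varphi(a,b)=(a-b)^2/(a+b)$, with $\varphi(0,0)=0$.
This function is jointly convex, homogeneous of degree one, and at most
$a+b$. For weights $w\ge0$ on $\calZ$ and a policy $\sigma$, define
\[
  U_w(\sigma)=\sum_{z,z'}w_zw_{z'}
  \sum_{h\text{ leaf of }\sigma}\varphi\bigl(P_z(h),P_{z'}(h)\bigr).
\]
The inner sum is the triangular discrimination between the laws of the
transcript under $z$ and $z'$. It lies in $[0,2]$.

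\begin{lemma}[Pairwise Separation]
\label{lem:pair}
Let $0\le w\le p$ coordinatewise. For each $j$, let $q^j$ be a
distribution on $\calZ$ and $\beta_j$ a number with $w\le\beta_jq^j$.
Then every policy $\sigma$ satisfies
\[
  U_w(\sigma)\le8\sum_j\nu_j(\sigma)\,\beta_j\,I_{q^j}(j).
\]
\end{lemma}

\begin{proof}
Put $Q_j=\sum_zq^j_zP_{z,j}$ and
$e_{z,j}=\|\sqrt{P_{z,j}}-\sqrt{Q_j}\|_2^2$. The standard inequality
$\|\sqrt P-\sqrt Q\|_2^2\le\KL(P\|Q)$ gives
\begin{equation}
  \sum_zw_ze_{z,j}\le\beta_jI_{q^j}(j).
\label{eq:hell}
\end{equation}

Fix $z,z'$ and an internal node $h$ with $\sigma(h)=j$. Write
$a=P_z(h)$, $b=P_{z'}(h)$, $P=P_{z,j}$ and $P'=P_{z',j}$. Replacing $h$
by its children changes the sum of $\varphi$ by
\[
  D=\sum_x\varphi(aP_x,bP'_x)-\varphi(a,b).
\]
We claim that
\begin{equation}
  D\le4b\,e_{z,j}+4a\,e_{z',j}.
\label{eq:incr}
\end{equation}
If $ab=0$ then $D=0$, so assume $a,b>0$. Let $m_x=aP_x+bP'_x$, discard
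outcomes with $m_x=0$, and let $u_x=(aP_x-bP'_x)/m_x$. The $m$-weighted
mean of $u$ is $\bar u=(a-b)/(a+b)$, and
$u_x-\bar u=2ab(P_x-P'_x)/((a+b)m_x)$. Therefore
\[
  D=\sum_xm_x(u_x-\bar u)^2
   =\frac{4a^2b^2}{(a+b)^2}\sum_x\frac{(P_x-P'_x)^2}{m_x}.
\]
By Cauchy--Schwarz, $(\sqrt{P_x}+\sqrt{P'_x})^2\le m_x(a+b)/(ab)$, so
\[
  D\le\frac{4ab}{a+b}\,\bigl\|\sqrt P-\sqrt{P'}\bigr\|_2^2 .
\]
The triangle inequality through $\sqrt{Q_j}$ and Cauchy--Schwarz give
\[
  \bigl\|\sqrt P-\sqrt{P'}\bigr\|_2^2
  \le\bigl(\sqrt{e_{z,j}}+\sqrt{e_{z',j}}\bigr)^2
  \le\frac{a+b}{ab}\,\bigl(b\,e_{z,j}+a\,e_{z',j}\bigr).
\]
This proves \eqref{eq:incr}.

In \eqref{eq:incr}, the term $e_{z,j}$ is multiplied by the likelihood
of $z'$, so the weighted sum over pairs factorizes:
\[
  \sum_{z,z'}w_zw_{z'}D
  \le8\Bigl(\sum_{z'}w_{z'}P_{z'}(h)\Bigr)\Bigl(\sum_zw_ze_{z,j}\Bigr)
  \le8\Pr(h)\,\beta_jI_{q^j}(j).
\]
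The last step uses $w\le p$ and \eqref{eq:hell}. Now sum over internal
nodes. The left side telescopes to $U_w(\sigma)$, since
$\varphi(1,1)=0$ at the root. On the right,
$\sum_{h:\sigma(h)=j}\Pr(h)=\nu_j(\sigma)$.
\end{proof}

\subsection{From Separation to Information}
\label{sec:trunc}

\begin{lemma}[Truncation]
\label{lem:trunc}
For every policy $\sigma$ and every $\delta\in[0,\frac12]$,
\[
  V(\sigma)\le\frac{\kappa_\delta}{8}\,U_p(\sigma)+\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two scalar inequalities.} For $\ell\ge0$ let
\[
  g(\ell)=\int_0^1\frac{\ell\,ds}{s\ell+1-s},
  \qquad\text{so that}\qquad(\ell-1)g(\ell)=\ell\log\ell .
\]
The function $g$ is continuous and increasing, with $g(0)=0$ and
$g(1)=1$. For $\ell>0$,
\[
  \ell g'(\ell)=\int_0^1\frac{\ell(1-s)\,ds}{(s\ell+1-s)^2}
  \le\int_0^1\frac{\ell\,ds}{(s\ell+1-s)^2}=1 .
\]
Thus $g(a)-g(b)\le\log(a/b)$ for $a\ge b>0$. Fix $M\ge1$, and put
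$t=g(M)$ and $\bar g=\min\{g,t\}$. For $\ell>M$ we have
$(\ell-1)(g(\ell)-t)\le\ell\log(\ell/M)$. Hence, for all $\ell\ge0$,
\begin{equation}
  \ell\log\ell\le(\ell-1)\bar g(\ell)+\ell\log_+(\ell/M).
\label{eq:scalar1}
\end{equation}
Next let $A=t\coth(t/2)$. For $a>b>0$ and $u=\log(a/b)$,
\[
  \bar g(a)-\bar g(b)\le\min\{u,t\}\le A\tanh(u/2)=A\,\frac{a-b}{a+b}.
\]
The middle inequality holds for $u\le t$ by concavity of $\tanh$ on
$[0,\infty)$, and for $u\ge t$ by monotonicity. By symmetry and
continuity,
\begin{equation}
  (a-b)\bigl(\bar g(a)-\bar g(b)\bigr)\le A\,\varphi(a,b)
  \qquad(a,b\ge0).
\label{eq:scalar2}
\end{equation}
Since $1\le t\le1+\log M$,
\[
  A=t+\frac{2t}{e^t-1}\le\log M+1+\frac2{e-1}\le\log M+\frac94 .
\]

\emph{Step 2: one leaf.} Write $p_y=\Pr(Y=y)$ and
$P_y(h)=\Pr(h\mid Y=y)$, omitting labels of probability zero. At a leaf
$h$ of positive probability let $\ell_y=P_y(h)/\Pr(h)$. Then
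$\sum_yp_y\ell_y=1$, and in particular $\ell_y\le1/p_y$. The covariance
identity and \eqref{eq:scalar2} give
\[
  \sum_yp_y(\ell_y-1)\bar g(\ell_y)
  =\frac12\sum_{y,y'}p_yp_{y'}(\ell_y-\ell_{y'})
     \bigl(\bar g(\ell_y)-\bar g(\ell_{y'})\bigr)
  \le\frac A2\sum_{y,y'}p_yp_{y'}\varphi(\ell_y,\ell_{y'}).
\]

\emph{Step 3: all leaves.} We have
$V(\sigma)=\sum_h\Pr(h)\sum_yp_y\ell_y\log\ell_y$. By
\eqref{eq:scalar1}, Step~2 and the homogeneity of $\varphi$,
\[
  V(\sigma)\le\frac A2\sum_{y,y'}p_yp_{y'}\sum_h
  \varphi\bigl(P_y(h),P_{y'}(h)\bigr)
  +\sum_yp_y\log_+\frac1{Mp_y}.
\]
Since $P_y(h)=\E[P_Z(h)\mid Y=y]$ and $\varphi$ is jointly convex, the
first term is at most $\frac A2U_p(\sigma)$, and
$\frac A2\le(4\log M+9)/8$. For $\delta=0$ take $M=1/p_{\min}$, which
makes the last sum zero. For $\delta>0$ take $M=n/(e\delta)\ge1$. Each
term of the last sum is at most $1/(eM)$, so the sum is at most $\delta$.
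In both cases $4\log M+9=\kappa_\delta$.
\end{proof}

\begin{proposition}[Root Scores Bound Every Adaptive Policy]
\label{prop:rate}
For every policy $\sigma$ and every $\delta\in[0,\frac12]$,
\[
  V(\sigma)\le\kappa_\delta\sum_j\nu_j(\sigma)\,I(Z;X_j)+\delta .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:pair} with $w=q^j=p$ and $\beta_j=1$, and then
Lemma~\ref{lem:trunc}.
\end{proof}

\subsection{The One-Step Certificate}
\label{sec:cert}

\begin{theorem}[One-Step Certificate]
\label{thm:cert}
For every instance, factorizing variable $Z$, policy $\pi$, penalty
$\lambda\ge0$ and $\delta\in(0,\frac12]$,
\begin{equation}
  L(\kappa_\delta\lambda)\le V(\pi)+\kappa_\delta R_\lambda(\pi)+\delta,
\label{eq:dual}
\end{equation}
and consequently
\begin{equation}
  \Vhard\le\Vexp\le
  V(\pi)+\kappa_\delta\bigl(\lambda B+R_\lambda(\pi)\bigr)+\delta .
\label{eq:cert}
\end{equation}
If $\alpha>0$, then also
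\begin{equation}
  \Vhard\le V(\pi)+\frac{\kappa_\delta B}{\alpha}\,\E\,\rho(H^\pi)+\delta .
\label{eq:cert_density}
\end{equation}
\end{theorem}

\begin{proof}
Run any policy $\sigma$ on the same features as $\pi$. Then
\[
  V(\sigma)\le I(Y;H^\pi,H^\sigma)=V(\pi)+I(Y;H^\sigma\mid H^\pi).
\]
The event $H^\pi=h$ fixes the features in $\calS(h)$ and imposes no
other condition. Given this event, $Z$ is still factorizing and the
features in $\calS(h)$ are constant. For $\delta>0$ the number
$\kappa_\delta$ does not depend on the law of $Y$. Applying
Proposition~\ref{prop:rate} to the conditional law gives
\begin{equation}
  I(Y;H^\sigma\mid H^\pi=h)\le
  \kappa_\delta\sum_{j\notin\calS(h)}\nu_j^h\,\EIG_Z(j\mid h)+\delta,
\label{eq:conditional}
\end{equation}
where $\nu_j^h\in[0,1]$ is the conditional probability that $\sigma$
acquires $j$. The sum in \eqref{eq:conditional} is at most
\[
  \lambda\sum_j\nu_j^hc_j
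  +\sum_{j\notin\calS(h)}\bigl(\EIG_Z(j\mid h)-\lambda c_j\bigr)_+ ,
\]
whose mean over $h$ is $\lambda C(\sigma)+R_\lambda(\pi)$. Maximizing
$V(\sigma)-\kappa_\delta\lambda C(\sigma)$ over $\sigma$ proves
\eqref{eq:dual}. Then \eqref{eq:weak} with $\mu=\kappa_\delta\lambda$
gives \eqref{eq:cert}.

If $\sigma\in\Pi_B$, then $\sum_j\nu_j^hc_j\le B$ for each $h$. The sum
in \eqref{eq:conditional} is then at most $B\rho(h)/\alpha$, which proves
\eqref{eq:cert_density}.
\end{proof}

\begin{remark}[Voluntary stopping and estimated scores]
Suppose that $Z=Y$ and that $\pi^\lambda$ stops voluntarily, meaning
that no unacquired feature has a positive score at any leaf. Then
$R_\lambda(\pi^\lambda)=0$, and
\[
  \Vhard-V(\pi^\lambda)\le\kappa_\delta\lambda B+\delta .
\]
The right side is known before the policy is run. If the policy instead
stops voluntarily according to a fixed estimator with
$\widehat{\EIG}(j\mid h)\ge\EIG(j\mid h)-\varepsilon c_j$, then
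$R_{\lambda+\varepsilon}=0$. The same bound then holds with
$\lambda+\varepsilon$ in place of $\lambda$. No margin between competing
scores is needed.
\end{remark}

\subsection{Approximation Ratio under Heterogeneous Costs}
\label{sec:ratio}

When the hard cap binds, the residual score can be large, so
\eqref{eq:cert} does not directly give a ratio. The next lemma lets us
bound the optimum using a \emph{single} leaf of our choice.

\begin{lemma}[Change of Prior]
\label{lem:change}
Let $\pi$ and $\sigma$ be policies. For a leaf $h$ of $\pi$ of positive
probability, put
\[
  \Phi(h)=27\,\KL(q_h\|p)+16\sum_{j\in\calS(h)}I_{q_h}(j)\;\ge0 .
\]
Then $\E\,\Phi(H^\pi)\le43\,I(Z;H^\pi)$, and every such leaf satisfies
\begin{equation}
  U_p(\sigma)\le\Phi(h)+\sum_{j\notin\calS(h)}\nu_j(\sigma)
  \min\bigl\{8\,\EIG_Z(j\mid\emptyset),\;16\,\EIG_Z(j\mid h)\bigr\}.
\label{eq:change}
\end{equation}
\end{lemma}

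\begin{proof}
Write $q=q_h$. Let $w_z=p_z$ if $q_z\ge p_z/2$ and $w_z=0$ otherwise,
and let $\eta=1-\sum_zw_z$. The function $\psi(u)=u\log u-u+1$ is
non-negative, and decreasing on $[0,1]$. Hence
\[
  \KL(q\|p)=\sum_zp_z\,\psi(q_z/p_z)\ge\eta\,\psi(\tfrac12)
  =\eta\,\frac{1-\log2}{2}\ge\frac{4\eta}{27}.
\]
The pairs dropped in passing from $U_p$ to $U_w$ have total weight at
most $2\eta$, and each has discrimination at most $2$. Thus
$U_p(\sigma)\le U_w(\sigma)+27\,\KL(q\|p)$.

Both $w\le p$ and $w\le2q$ hold. In Lemma~\ref{lem:pair} we may
therefore take $(\beta_j,q^j)$ to be either $(1,p)$ or $(2,q)$,
separately for each $j$. For $j\in\calS(h)$ take the second choice and
use $\nu_j\le1$. For the other features take the better choice. This
gives \eqref{eq:change}.

For the expectation, first note that
$\E\,\KL(q_{H^\pi}\|p)=I(Z;H^\pi)$. Next let $h'$ be an internal node of
$\pi$ with $\pi(h')=j$. Given that $h'$ is reached, $q_{H^\pi}$ has mean
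$q_{h'}$. By concavity,
$\E[I_{q_{H^\pi}}(j)\mid h']\le I_{q_{h'}}(j)=\EIG_Z(j\mid h')$.
Multiplying by $\Pr(h')$, summing over $h'$ and using \eqref{eq:chain},
we get $\E\sum_{j\in\calS(H^\pi)}I_{q_{H^\pi}}(j)\le I(Z;H^\pi)$.
\end{proof}

\begin{theorem}[Approximation Ratio of EIG-Cost]
\label{thm:ratio}
Let $\alpha>0$, $\delta\in[0,\frac12]$ and $\Vhard>\delta$, and put
$\lambda_0=\alpha(\Vhard-\delta)/(5\kappa_\delta B)$. For arbitrary
costs, every $\lambda\in(0,\lambda_0]$ satisfies
$V(\pi^\lambda)\ge\lambda B/4$. In particular,
\[
  V(\pi^{\lambda_0})\;\ge\;
  \frac{\alpha\,(\Vhard-\delta)}{20\,\kappa_\delta}.
\]
For a na\"ive Bayes model with a uniform label, taking $\delta=0$ gives
$V(\pi^{\lambda_0})\ge\Vhard/(80\log n+180)$.
\end{theorem}

\begin{proof}
Let $\lambda>0$, write $V=V(\pi^\lambda)$, and suppose that
$V<\lambda B/4$. We show that $\lambda>\lambda_0$.

\emph{Choice of a leaf.} Every acquisition has a positive score, so
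\eqref{eq:chain} gives $\lambda C(\pi^\lambda)\le V$ and hence
$C(\pi^\lambda)<B/4$. By Markov's inequality, $\pi^\lambda$ spends at
most $B/2$ with probability at least $1/2$. Equation~\eqref{eq:chain}
also gives $\alpha I(Z;H^{\pi^\lambda})\le V$, so
$\alpha\,\E\Phi\le43V$ by Lemma~\ref{lem:change}. Since $\Phi\ge0$,
there is a leaf $h$ of positive probability with spending at most $B/2$
and $\alpha\Phi(h)\le86V$.

Let $\sigma\in\Pi_B$ attain $\Vhard$. We bound the terms of
\eqref{eq:change} at this leaf according to their cost.

\emph{Features with $c_j\le B/2$.} If such a feature is unacquired, it
is affordable at $h$, and the policy declined it. Hence
$\alpha\,\EIG_Z(j\mid h)\le\EIG(j\mid h)\le\lambda c_j$.

\emph{Features with $B/2<c_j\le B$.} Such a feature is affordable at the
root. Its score there is either non-positive or at most the score of the
first feature acquired, which is at most $V$. Hence
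$\alpha\,\EIG_Z(j\mid\emptyset)\le\lambda c_j+V$. The policy $\sigma$
acquires at most one of these features per episode, so their
probabilities $\nu_j(\sigma)$ sum to at most $1$.

\emph{Features with $c_j>B$.} These have $\nu_j(\sigma)=0$.

Substituting in \eqref{eq:change} and using $C(\sigma)\le B$,
\[
  \alpha\,U_p(\sigma)\le86V+16\lambda B+8V<40\lambda B .
\]
Lemma~\ref{lem:trunc} now gives
$\alpha(\Vhard-\delta)<5\kappa_\delta\lambda B$, that is,
$\lambda>\lambda_0$.
\end{proof}

\begin{remark}[Tuning the penalty]
The value $\lambda_0$ need not be known. Any
$\lambda\in[\lambda_0/2,\lambda_0]$ achieves half the stated guarantee.
It therefore suffices to evaluate $\pi^\lambda$ at powers of two and keep
the best.
\end{remark}

\begin{corollary}[Adaptivity Gap]
\label{cor:gap}
In a na\"ive Bayes model, let $F_B$ be the maximum of $I(Y;X_{\calA})$
over fixed sets $\calA$ of cost at most $B$. Then
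$\Vhard\le10\,\kappa_\delta F_B+\delta$ for every $\delta\in[0,\frac12]$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\subsection{Density Greedy without a Noise Parameter}
\label{sec:density}

\begin{theorem}[Guarantee for Density Greedy]
\label{thm:density}
Let $\alpha>0$, $\delta\in(0,\frac12]$ and
$b\ge c_{\max}=\max_jc_j$. Then
\[
  V(\hat\pi^0_b)\ge
  \left(1-\exp\left(-\frac{\alpha\,(b-c_{\max})}{\kappa_\delta B}\right)\right)
  \bigl(\Vhard-\delta\bigr).
\]
With unit costs and integer $b$, the bound holds with $b$ in place of
$b-c_{\max}$.
\end{theorem}

\begin{proof}
The policies $\hat\pi^0_s$, $s\ge0$, are truncations of one tree. Let
$h_s$ be the random leaf of $\hat\pi^0_s$, and put
$F(s)=\int_0^s\E\,\rho(h_u)\,du$. On a given path, acquiring $j$ at a
node $h$ occupies an interval of spending of length $c_j$, on which
$\rho(h_u)=\EIG(j\mid h)/c_j$. After the last acquisition,
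$\rho(h_u)=0$. By \eqref{eq:chain},
\[
  V(\hat\pi^0_s)\le F(s)\le V(\hat\pi^0_{s+c_{\max}}).
\]
The first inequality is an equality for unit costs and integer $s$. The
function $F$ is continuous and piecewise linear. Applying
\eqref{eq:cert_density} to $\hat\pi^0_s$ shows that, away from the
breakpoints,
\[
  F'(s)=\E\,\rho(h_s)\ge
  \frac{\alpha}{\kappa_\delta B}\bigl(\Vhard-\delta-F(s)\bigr).
\]
Since $F(0)=0$, integration gives
$F(s)\ge(1-e^{-\alpha s/(\kappa_\delta B)})(\Vhard-\delta)$. Take
$s=b-c_{\max}$, or $s=b$ in the unit-cost case.
\end{proof}

For na\"ive Bayes models with unit costs, this is \eqref{eq:chen} with
$S_{\min}$ replaced by an absolute constant. Features costing more than
$B$ can be deleted without changing $\Vhard$, so one may always arrange
$c_{\max}\le B$.

Density greedy also admits a bound on its penalized gap. The form of the
bound is the one found by \citet{jin2021} for submodular set functions.

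\begin{proposition}[Penalized Gap]
\label{prop:delta}
Let $\alpha,\lambda>0$ and $\delta\in(0,\frac12]$. Let $\sigma$ attain
$L(\lambda)>0$, and put $a=\kappa_\delta\lambda C(\sigma)/\alpha$. For
arbitrary costs,
\[
  L(\lambda)-J_\lambda(\hat\pi^\lambda_\infty)
  \le a\Bigl(1+\log_+\frac{V(\sigma)}{a}\Bigr)+\delta .
\]
With equal costs and a cap that never binds, the left side is
$\Delta_\lambda$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:delta}.
\end{proof}

% ============================================================
\section{Worst-Case Instances}
\label{sec:instances}

We test the bounds on explicit instances that can be analyzed by hand.

\subsection{The Logarithm Is Necessary}

As in earlier bad examples for greedy information gain
\citep{golovin2010,chen2015}, we offer the policy features that look
slightly better in one step than those a good plan uses.

\begin{theorem}[Matching Lower Bound]
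\label{thm:lower}
Let $n=2^m$ with $m\ge2$, let $s\ge1$ be an integer, and let $B=4n$.
There is a na\"ive Bayes instance with a uniform label and unit costs
for which the following hold.
\begin{enumerate}
\item[(i)] $\Vhard\ge\frac12\log n$.
\item[(ii)] With budget $sB$, EIG-Cost has value at most $8s\log2$ for
  every $\lambda\ge0$. The same is true of density greedy and of every
  fixed set.
\item[(iii)] At $\lambda=(2\log2)/n$, the policy $\pi^\lambda$ acquires
  nothing, $R_\lambda(\pi^\lambda)=0$, and $\Delta_\lambda\ge(m-5)\log2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y$ be uniform on $\{0,1\}^m$. Take $4smn$ copies, independent given
$Y$, of each of the following features.

For each string $u$ of length $i\in\{0,\dots,m-1\}$ there is a
\emph{probe}. With probability $1-2^i/n$ it returns the erasure symbol
$\bot$. Otherwise it returns the bit $Y_{i+1}$ if $Y$ begins with $u$,
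and a fair coin if not. Its information about $Y$ is
$(2^i/n)\,2^{-i}\log2=(\log2)/n$.

A \emph{decoy} returns $Y$ with probability $2/(mn)$ and $\bot$
otherwise. Its information is $(2\log2)/n$.

(i) Consider the policy that knows a prefix $u$ of $Y$, buys probes for
$u$ until one is not erased, extends $u$, and repeats. With unlimited
copies it identifies $Y$ at expected cost $\sum_{i<m}n/2^i<2n$. Stop it
after $k\le4smn$ acquisitions. By Markov's inequality it has identified
$Y$ with probability at least $1-2n/k$, so its value is at least
$(1-2n/k)\log n$. Take $k=4n$.

(ii) At the root a decoy outscores every probe, and an erased decoy
leaves the posterior unchanged. Once a decoy succeeds, all gains are
zero. Both greedy policies therefore buy only decoys, and by
\eqref{eq:chain} their value is at most $sB\cdot(2\log2)/n=8s\log2$. For
a fixed set, conditional independence gives
$I(Y;X_{\calA})\le\sum_{j\in\calA}I(Y;X_j)\le8s\log2$.

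(iii) No root score is positive, which gives the first two claims and
$\Delta_\lambda=L(\lambda)$. The policy in (i) with $k=2mn$ has value at
least $(m-1)\log2$ and pays a penalty of at most $2n\lambda=4\log2$.
\end{proof}

\begin{remark}[Consequences]
\label{rem:lower}
Parts (i) and (ii) with $s=1$ match Theorem~\ref{thm:ratio} and
Corollary~\ref{cor:gap} up to constants. With general $s$, they show that
greedy needs budget $\Omega(B\log n)$ to reach a constant fraction of
$\Vhard$, as Theorem~\ref{thm:density} provides. In (iii) we have
$\lambda B=8\log2$, so $\kappa_\delta$ in \eqref{eq:cert} cannot be
replaced by $o(\log n)$.

Finally, the instance has submodularity ratio $\gamma=1$ and
$I(Y;X_{[d]})\le m\log2$. For $m\ge8$, part (iii) gives
$\Delta_\lambda>e^{-\gamma}I(Y;X_{[d]})$. The structural bound of
\citet{bingham2026} therefore cannot be substituted into \eqref{eq:old}.
\end{remark}

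\subsection{The Leading Constant and the Role of $\delta$}

\begin{example}[The leading constant is optimal within a factor of four]
Let $Y$ be uniform on $[n]$. For each $T\subseteq[n]$ of size $k\ge2$,
let $X_T$ be uniform on $T\setminus\{Y\}$, independently given $Y$. Then
$I(Y;X_T)=\frac kn\log\frac k{k-1}$. A policy that starts from $T=[n]$
and repeatedly deletes $X_T$ from $T$ identifies $Y$, so its value is
$\log n$. For this policy,
\[
  \sum_T\nu_T\,I(Y;X_T)=\frac1n\sum_{k=2}^nk\log\frac k{k-1}
  \le\frac1n\sum_{k=2}^n\frac k{k-1}\le1+\frac{\log n}{n}.
\]
The factor $\kappa_0=4\log n+9$ in Proposition~\ref{prop:rate} thus
cannot be lowered below $(1-o(1))\log n$.
\end{example}

\begin{example}[The term $\log(1/\delta)$ is needed]
Let $Y$ be binary with $\Pr(Y=1)=1/N$, where $N\ge2$. Take $N$ unit-cost
features that all equal $1$ if $Y=1$ and are independent fair coins if
$Y=0$. Each has information at most $\lambda=(\log2)/N$, so the empty
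policy has $R_\lambda=0$. Buying features until a $0$ appears costs at
most $3$ in expectation. The term $Y=1$ alone shows that its value is at
least
\[
  \frac1N\log\frac1{1/N+2^{-N}}\ge\frac1N\log\frac N2 .
\]
Take $B=3$ and $\delta=1/N$. If the bound on $\Vexp$ in \eqref{eq:cert}
holds with a factor $\kappa$, then $3\kappa\log2+1\ge\log(1/(2\delta))$.
Together with Theorem~\ref{thm:lower}, this shows that the order
$\log(n/\delta)$ in \eqref{eq:cert} is optimal.
\end{example}

\subsection{Dependence and the Choice of Score}

\begin{example}[Submodularity cannot replace conditional independence]
\label{ex:pointer}
Let $Y$ be a fair bit, and let $X_0$ be uniform on $[k]$ and independent
of $Y$. For $j\in[k]$ let $X_j=Y$ if $X_0=j$, and $X_j=\bot$ otherwise.
Then $I(Y;X_{\calA})=|\calA\setminus\{0\}|(\log2)/k$ is modular. With
unit costs and $B=2$, reading $X_0$ and then the feature it points to
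gives $\Vhard=\log2$. The gain of $X_0$ is zero at every history, so
EIG-Cost never buys it, and its value is at most $(2\log2)/k$ for every
$\lambda$. Hence no ratio depending only on $n$ and $\gamma$ exists.
Taking $\lambda=(\log2)/k$ also shows that $\EIG_Z$ cannot be replaced by
$\EIG$ in the definition of $R_\lambda$.
\end{example}

\begin{example}[The difference score can have a large penalized gap]
\label{ex:difference}
Let $Y$ be uniform on $\{0,1\}^m$ with $m\ge2$. Each bit of $Y$ is a
feature of cost $\varepsilon\in(0,1)$, and $Y$ itself is a feature of
cost $m-1$. Let $\lambda=\log2$, and let the budget cover all features.
EIG-Cost buys $Y$ and earns $J_\lambda=\log2$. The fixed set of all bits
earns $m(1-\varepsilon)\log2$. Thus $\gamma=1$, while
\[
  \Delta_\lambda\ge(1-\varepsilon-1/m)\,I(Y;X_{[d]}).
\]
The penalized optimum costs at most $m\varepsilon$, so the bound of
Proposition~\ref{prop:delta} tends to $\delta$ as $\varepsilon\to0$. With
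unequal costs, that proposition therefore does not extend from density
greedy to EIG-Cost.
\end{example}

% ============================================================
\section{Discussion}
\label{sec:discussion}

\paragraph{What stopping certifies.}
In a na\"ive Bayes model, a policy that stops voluntarily has found no
single feature worth buying at price $\lambda$. By
\eqref{eq:conditional}, no adaptive continuation can then earn more than
$\delta$ at price $\kappa_\delta\lambda$. Planning can raise the
information obtained per unit cost by a logarithmic factor and no more,
however many features there are and however noisy they are.

\paragraph{Limitations.}
When $L$ can be computed, the exact dual bound \eqref{eq:weak}, minimized
over $\mu$, is at least as sharp as \eqref{eq:cert}. Our certificate is
for instances on which it cannot be computed. It is informative only
when $\kappa_\delta\lambda B$ is below the remaining entropy. At the
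clinical operating point of \citet{bingham2026}, where $n=21$ and
$\lambda B=0.15$, our constant is too large for that. The certificate is
also weak if the features carry much more information about $Z$ than
about $Y$. We have not optimized the constants in
Theorem~\ref{thm:ratio}, and we prove its tightness only for uniform
labels.

\paragraph{Future directions.}
\begin{itemize}
\item Find the best coefficient of $\log n$ in
  Proposition~\ref{prop:rate} for a uniform label. It lies between $1$
  and $4$.
\item Decide whether a polynomial-time policy that plans ahead can
  achieve a ratio $o(\log n)$. Theorem~\ref{thm:lower} does not exclude
  this.
\end{itemize}

% ============================================================
\section{Conclusion}
\label{sec:conclusion}

The uncomputed gap in the Lagrangian certificate for EIG-Cost can be
replaced by one-step scores, at the price of a factor
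$\Theta(\log(n/\delta))$. For na\"ive Bayes models with a uniform label,
the worst-case approximation ratio of tuned EIG-Cost and the worst-case
adaptivity gap are both $\Theta(\log n)$. These results hold for
arbitrary costs and need no assumption on the noise.

% ============================================================
\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\hline\hline
Symbol & Meaning\\
\hline
$n$, $p_{\min}$ & number of labels; smallest positive label probability\\
$Z$, $p$, $q_h$ & factorizing variable; its prior; its posterior at $h$\\
$\EIG$, $\EIG_Z$ & one-step information gain about $Y$ and about $Z$\\
$\alpha$ & lower bound on $\EIG/\EIG_Z$, equal to $1$ for na\"ive Bayes\\
$I_q(j)$ & information of channel $j$ under input law $q$\\
$\nu_j(\sigma)$ & probability that $\sigma$ acquires feature $j$\\
$\pi^\lambda$, $\hat\pi^\mu_b$ & EIG-Cost; density greedy with threshold
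  $\mu$ and budget $b$\\
$\rho(h)$ & largest gain per unit cost at $h$\\
$R_\lambda(\pi)$ & residual score\\
$U_w(\sigma)$ & weighted pairwise triangular discrimination\\
$\kappa_\delta$ & $4\log(n/\delta)+5$ if $\delta>0$;
  $4\log(1/p_{\min})+9$ if $\delta=0$\\
\hline\hline
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Corollary~\ref{cor:gap} (Adaptivity Gap)}
\label{app:gap}

We use the comparison of a greedy prefix with one further item, due to
\citet{khuller1999}. Delete the features that cost more than $B$. If the
remaining features together fit in the budget, then $F_B=\Vhard$ and the
claim holds. Assume that they do not.

The function $f(\calA)=I(Y;X_{\calA})$ is monotone and submodular under
na\"ive Bayes \citep{krause2005}. Write
$f(j\mid\calA)=f(\calA\cup\{j\})-f(\calA)$, and order the features
greedily by $f(j\mid\calA)/c_j$. Let $\calS$ be the longest prefix of
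cost at most $B$, let $k$ be the next feature, and put
$r=f(k\mid\calS)/c_k$. Then $f(j\mid\calS)\le rc_j$ for all
$j\notin\calS$. By submodularity, each earlier step had density at least
$r$. Since $\calS\cup\{k\}$ costs more than $B$,
\[
  rB\le f(\calS\cup\{k\})\le f(\calS)+f(\{k\})\le2F_B .
\]
Let $\pi$ acquire exactly $\calS$, and let $\sigma\in\Pi_B$ attain
$\Vhard$. Averaging \eqref{eq:change} over the leaves of $\pi$ gives
\[
  U_p(\sigma)\le43f(\calS)+16\sum_{j\notin\calS}\nu_j(\sigma)f(j\mid\calS)
  \le43F_B+16rB\le75F_B .
\]
Lemma~\ref{lem:trunc} and $75/8<10$ complete the proof. \qed

\subsection{Proof of Proposition~\ref{prop:delta} (Penalized Gap)}
\label{app:delta}

Write $v=V(\sigma)$, so that $L(\lambda)\le v$. Since $L(\lambda)>0$, we
have $a>0$. If $a\ge v$, the claim follows from
$J_\lambda(\hat\pi^\lambda_\infty)\ge0$. Assume $a<v$.

Along a path of $\hat\pi^0_\infty$, let $e_t$ and $\rho_t$ be the gain
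and the density of acquisition $t$, and let $m_t=\min_{i\le t}\rho_i$.
The policy $\hat\pi^\mu_\infty$ makes acquisition $t$ exactly when
$m_t>\mu$. The cost of that acquisition is $e_t/\rho_t\le e_t/m_t$. By
\eqref{eq:chain},
\begin{align*}
  J_\lambda(\hat\pi^\lambda_\infty)
  &\ge\E\sum_te_t\Bigl(1-\frac\lambda{m_t}\Bigr)_+
   =\E\sum_te_t\int_1^\infty\mathbf 1\{m_t>\lambda s\}\,\frac{ds}{s^2}
   =\int_1^\infty V(\hat\pi^{\lambda s}_\infty)\,\frac{ds}{s^2}.
\end{align*}
At each leaf of $\hat\pi^{\lambda s}_\infty$, every unacquired feature
has $\EIG_Z(j\mid h)\le\lambda s\,c_j/\alpha$. Thus
$R_{\lambda s/\alpha}(\hat\pi^{\lambda s}_\infty)=0$, and \eqref{eq:dual}
gives $V(\hat\pi^{\lambda s}_\infty)\ge v-as-\delta$. Values are
non-negative, so we may restrict the integral to $[1,v/a]$ and obtain
\[
  J_\lambda(\hat\pi^\lambda_\infty)
  \ge\int_1^{v/a}(v-as)\,\frac{ds}{s^2}-\delta
  =v-a-a\log\frac va-\delta .
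\]
Combining this with $L(\lambda)\le v$ proves the claim. \qed

% ============================================================
\end{document}
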